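\documentclass[aps,prx,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}

\begin{document}

\title{The coherence bound on stabilizer code distance from a single logical operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stabilizer code needs superposition in order to protect quantum information. Kelly, Poschinger, Schmidt-Kaler, Fisher and Marino made this quantitative: the distance of a stabilizer code with at least one encoded qubit is at most the relative entropy of coherence, in any local Pauli basis, of its most coherent stabilizer state. In this article we prove their theorem in three short steps. We take a shortest logical operator among those diagonal in the basis, observe that its substrings send a suitable code state to mutually orthogonal states, and apply Bessel's inequality. The proof needs no measurement update rules, Gaussian elimination, cleaning lemma or formula for the coherence of a stabilizer state. The same operator also gives the subspace form of the bound, and their theorem on the number of measurements that lower the entropy of a mixed stabilizer state.
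\end{abstract}

\maketitle

\section{Introduction}

The resource theory of coherence~\cite{BCP} measures how much superposition a state has in a chosen basis. Kelly \emph{et al.}~\cite{Kelly} used it to study quantum communication through monitored circuits, and were led to a general constraint on error correction. Their main theorem (Theorem~3 of Ref.~\cite{Kelly}) concerns an $[[N,k,d]]$ stabilizer code $P$ on qubits, with $k\geq1$, and a local Pauli basis $D$. It states that
\begin{equation}\label{eq:main}
 d\leq C_{PD},
\end{equation}
where $C_{PD}$ is the largest relative entropy of coherence, in the basis $D$, of a stabilizer state in $P$. In this article we give a simpler proof of this bound, for all such codes and bases.

\subsection{Coherence from distinguishable phase errors}

A Pauli error that is diagonal in $D$ changes only the signs of the amplitudes of a state. If $2^d$ such errors produce mutually orthogonal states, then no basis state can have probability above $2^{-d}$, and the coherence is at least $d$. The task is to find these errors, since in a degenerate code many errors of low weight act identically. It is enough to take the substrings of a shortest diagonal logical operator.

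We fix definitions in section~\ref{sec:defs} and give the whole proof of Eq.~\eqref{eq:main} in section~\ref{sec:proof}. The rest of section~\ref{sec:req} recovers the related results of Ref.~\cite{Kelly}: the tighter bounds from subspaces, the Singleton bound for CSS codes, and the coherence requirement in their communication game. The appendices serve only these further results.

\subsection{Relation to earlier arguments}

\textbf{Sequential measurements.} The proof in Ref.~\cite{Kelly} has three stages. A case analysis of stabilizer measurements shows that a stabilizer state has a flat outcome distribution. This implies that a stabilizer state of coherence $C$ collapses to a basis state after $C$ single-qubit measurements. The error correction conditions are then applied to the collapsing projectors, for a logical basis containing a maximally coherent state, to construct a state of still larger coherence. We use none of these stages.

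\textbf{The cleaning lemma.} Bravyi, Lee, Li and Yoshida~\cite{BLLY} proved that every state of a stabilizer code has squared overlap at most $2^{1-d}$ with every product state. This covers more bases than we do, and gives coherence at least $d-1$, one bit less than Eq.~\eqref{eq:main}. They grow a set of qubits that supports no stabilizer by induction, invoking the cleaning lemma at each step. Our proof shares the idea of using such a set. We need to exclude only diagonal stabilizers, and so one minimal choice replaces both the induction and the cleaning lemma. The observation that some code state is orthogonal to any given basis state also appears in Ref.~\cite{BLLY}.

\textbf{Standard forms.} Cleve~\cite{Cleve} used two rounds of Gaussian elimination to construct diagonal logical operators of weight at most $s+1$, where $s$ is the rank of one block of the check matrix, along with a stabilizer code state having $2^{s+k}$ terms of equal modulus. He did not discuss coherence, but Eq.~\eqref{eq:main}, and even $d+k-1\leq C_{PD}$, can be read off from his construction. Relatedly, the coherence of a stabilizer state is a binary rank~\cite{ST,Kelly}. We use no check matrix and never compute a coherence exactly.

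\textbf{Irreducible logical operators.} The property of a shortest logical operator in our Step~2 is known in code surgery as irreducibility~\cite{CKBB,CHRY,SJY}. Step~3 is the packing argument behind the quantum Hamming bound~\cite{Gottesman}, applied to one basis state instead of the dimension of the whole space. Orthogonal phase-flipped copies of a code state also occur in Ref.~\cite{Cleve}. Our contribution is the observation that these elementary ideas suffice to prove Eq.~\eqref{eq:main}.

\section{Coherence and stabilizer codes}\label{sec:defs}

\subsection{Relative entropy of coherence}

A \emph{local Pauli basis} $D=\{\ket{x}\}$ is the joint eigenbasis of $N$ operators, one chosen from $X_i,Y_i,Z_i$ for each qubit $i$. The coherence of a state $\rho$ is $C(\rho,D)=S(\rho_D)-S(\rho)$. Here $\rho_D$ is the diagonal part of $\rho$, $S$ is the von Neumann entropy, and logarithms have base two. For a pure state,
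\begin{equation}\label{eq:coh}
 C(\ket{\psi},D)=\sum_x p(x)\log\frac1{p(x)},
 \quad p(x)=|\braket{x}{\psi}|^2 .
\end{equation}

\subsection{Stabilizer code tools}

We need only the textbook description of a stabilizer code~\cite{Gottesman,NC}. The code space $P$ is the joint $+1$ eigenspace of $N-k$ independent commuting Hermitian Pauli strings, called checks, and has dimension $2^k$. When $k=0$ it is spanned by a \emph{stabilizer state}. A Pauli string is
\begin{itemize}
 \item \emph{detected} if it anticommutes with some check;
 \item \emph{trivial} if it commutes with the checks and acts on $P$ as a scalar;
 \item \emph{logical} if it commutes with the checks and does not act on $P$ as a scalar.
\end{itemize}
For $k\geq1$, the distance $d$ is the least weight of a logical string.

One can choose Pauli strings $\tilde X_j,\tilde Z_j$, $1\leq j\leq k$, that commute with the checks and act on $P$ as the Pauli operators of $k$ encoded qubits. They generate all operators on $P$, so every logical string anticommutes with one of them. Let $\ket{\tilde0}$ be the stabilizer state in $P$ fixed by all the $\tilde Z_j$, and $\ket{\tilde+}$ the one fixed by all the $\tilde X_j$.

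Finally, if $E$ anticommutes with a Pauli string $g$ that fixes $\ket{\psi}$, then
\begin{equation}\label{eq:zero}
 \bra{\psi}E\ket{\psi}=\bra{\psi}gEg\ket{\psi}=-\bra{\psi}E\ket{\psi}=0 .
\end{equation}

\section{Coherence requirements from a shortest logical operator}\label{sec:req}

Single-qubit Clifford gates take any local Pauli basis to the $X$ basis, and they preserve stabilizer codes, stabilizer states and weights. In all proofs we therefore take $D$ to be the $X$ basis. For a set of qubits $A$, write $X_A=\prod_{i\in A}X_i$. These strings span the diagonal operators, because $\ket{x}\bra{x}=\prod_i[1+(-1)^{x_i}X_i]/2$.

\subsection{The bound on the code distance}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $P$ be an $[[N,k,d]]$ stabilizer code with $k\geq1$, and let $D$ be a local Pauli basis. At least one of the stabilizer states $\ket{\tilde0}$ and $\ket{\tilde+}$ has coherence at least $d$ in the basis $D$. In particular, $d\leq C_{PD}$.
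\end{theorem}

\textit{Proof:}
\textbf{Step 1. Some $X_A$ is logical.}
Otherwise each $X_A$ is detected or trivial, and so has the same expectation value in all code states. By linearity, so does each $\ket{x}\bra{x}$. This value is zero, since $\dim P\geq2$ provides a code state orthogonal to $\ket{x}$. That contradicts $\sum_x\ket{x}\bra{x}=1$.

\textbf{Step 2. Take a shortest one.}
Let $X_A$ be logical with $|A|$ as small as possible. By definition $|A|\geq d$. If $B$ is a nonempty proper subset of $A$, then $X_B$ is not logical. It is not trivial either, for then $X_{A\setminus B}=X_AX_B$ would be a shorter logical string. Hence $X_B$ anticommutes with a check. The string $X_A$ itself anticommutes with some $\tilde Z_j$ or some $\tilde X_j$, and we take $\ket{\psi}=\ket{\tilde0}$ or $\ket{\tilde+}$ accordingly. By Eq.~\eqref{eq:zero},
\begin{equation}\label{eq:vanish}
 \bra{\psi}X_B\ket{\psi}=0\quad\text{for every nonempty }B\subseteq A .
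\end{equation}

\textbf{Step 3. Apply Bessel's inequality.}
The product $X_BX_{B'}$ is the string on the symmetric difference of $B$ and $B'$. So Eq.~\eqref{eq:vanish} says that the states $X_B\ket{\psi}$, for $B\subseteq A$, are orthonormal. Since $X_B\ket{x}=\pm\ket{x}$,
\begin{equation}\label{eq:bessel}
 1\geq\sum_{B\subseteq A}|\bra{x}X_B\ket{\psi}|^2=2^{|A|}\,p(x)
\end{equation}
for every $x$. Eq.~\eqref{eq:coh} now gives $C(\ket{\psi},D)\geq|A|\geq d$. $\square$

\subsection{Tighter bounds and subspaces}

Kelly \emph{et al.} tighten their bound by passing to subspaces of the code. Here the tighter forms come from leaving one qubit out of Step~3. Let $w=|A|\geq d$ be the least weight of a logical string diagonal in $D$, and let $\Pi$ be the projector onto $P$.

\begin{lemma}\label{lem:diag}
For a stabilizer code $P$ with $k\geq1$, every state $\ket{x}$ of a local Pauli basis $D$ satisfies
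\begin{equation}\label{eq:diag}
 \bra{x}\Pi\ket{x}=\max_{\phi}|\braket{x}{\phi}|^2\leq2^{1-w},
\end{equation}
where the maximum is over all unit vectors in $P$.
\end{lemma}

\textit{Proof:} The equality holds for any orthogonal projector. Remove one qubit from $A$ to obtain $A'$. By Step~2, $X_B$ is detected for every nonempty $B\subseteq A'$. Thus Eqs.~\eqref{eq:vanish} and~\eqref{eq:bessel} hold with $A'$ in place of $A$, for every code state. $\square$

With $d$ in place of $w$, this lemma is a special case of Theorem~2 of Ref.~\cite{BLLY}. It has the following consequences.

\begin{theorem}\label{thm:tight}
Let $P$ be an $[[N,k,d]]$ stabilizer code with $k\geq1$, and let $D$ be a local Pauli basis. Then, in the basis $D$:
\begin{enumerate}
 \item[(i)] every pure state in $P$ has coherence at least $d-1$;
 \item[(ii)] some stabilizer state in $P$ has coherence at least $d+k-1$;
 \item[(iii)] every subspace of $P$ of dimension $K\geq1$ contains a state, not necessarily a stabilizer state, with coherence at least $d-1+\log K$.
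\end{enumerate}
\end{theorem}

Part (i) is immediate from Eqs.~\eqref{eq:coh} and~\eqref{eq:diag}, and the other parts are proved in Appendix~\ref{apx:tight}. As explained in the introduction, parts (i) and (ii) can also be deduced from Refs.~\cite{BLLY} and~\cite{Cleve}, respectively. Part (iii) with $K\geq2$ gives the subspace form of the bound, even for subspaces that are not stabilizer codes. A stabilizer subcode of dimension at least two has distance at least $d$, so Theorem~\ref{thm:main} applies to it directly and supplies a stabilizer state.

\subsubsection{Application to CSS codes}

A CSS code has states that are uniform superpositions, in the $X$ basis, over cosets of the dual of a classical $[N,k_z]$ code~\cite{NC}. Their coherence is $N-k_z$. For $k\geq1$, part (i) gives $d\leq N-k_z+1$, the Singleton bound discussed in Ref.~\cite{Kelly}.

\subsubsection{Codes that attain the bounds}

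Shor's $[[d^2,1,d]]$ code can be written on a $d\times d$ array, with checks $X_iX_j$ on neighbors within a row and $Z$ checks on pairs of adjacent rows. For $A$ we may take a column. The $d(d-1)$ independent $X$ checks allow only $2^d$ states of the $X$ basis to occur, so $C_{PD}=d$. Similarly, for even $N\geq4$, the $[[N,N-2,2]]$ code with checks $X^{\otimes N}$ and $Z^{\otimes N}$ allows only $2^{N-1}$ states of the $X$ basis, and so attains part (ii).

\subsection{The requirement for communication}

In the game of Ref.~\cite{Kelly}, Alice applies Clifford unitaries to preserve the entropy of a stabilizer mixed state, while Eve tries to lower it by measurements. Such a state has the form $\rho=\Pi/2^k$ for a stabilizer code, and $S(\rho)=k$. The following is Theorem~2 of that paper, with the necessary assumption $S(\rho)>0$ made explicit.

\begin{theorem}\label{thm:game}
Let $\rho$ be a stabilizer mixed state with $S(\rho)>0$, and let $D$ be a local Pauli basis. For every integer $M>C(\rho,D)$, there is a sequence of $M$ single-qubit Pauli measurements for which every possible post-measurement state $\rho'$ has $S(\rho')<S(\rho)$.
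\end{theorem}

Eve simply measures the qubits of $A$, which reveals the value of the logical operator $X_A$. Lemma~\ref{lem:diag} shows that there are at most $M$ of them. The details are in Appendix~\ref{apx:game}.

\section{Discussion and Outlook}

The two coherence requirements of Ref.~\cite{Kelly}, proved there by separate arguments, come from one operator. The proper substrings of a shortest diagonal logical operator are detected, which forces code states to be spread over many basis states. The full string is logical, so measuring its support reveals encoded information.

The proofs use the distance only through $d\leq w$. Theorems~\ref{thm:main} and~\ref{thm:tight} therefore hold with $w$ in place of $d$. This is stronger for codes designed against noise that is mostly diagonal in $D$, where $w$ can be much larger than $d$.

The stabilizer structure is essential in Step~2, where a string that is neither logical nor trivial must have expectation value exactly zero. Ref.~\cite{BLLY} gives non-stabilizer codes of distance two with a code state that has probability $1-2/N$ on one basis state, so Lemma~\ref{lem:diag} does not extend to arbitrary codes. It would be interesting to know what further assumptions allow a similar argument for non-stabilizer or approximate codes.

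\appendix

\section{Proof of the tighter bounds}\label{apx:tight}

\textit{Proof of Theorem~\ref{thm:tight}(ii):} Let $X_A$ be logical, and let $h$ be one of the $\tilde X_j,\tilde Z_j$ that anticommutes with it. Adding $h$ to the checks gives a stabilizer subcode with $k-1$ encoded qubits and projector $\Pi'=\Pi(1+h)/2$. We have
\begin{equation}
 \Pi=\Pi'+X_A\Pi'X_A ,
\end{equation}
and the two terms have the same diagonal. Hence $\bra{x}\Pi'\ket{x}=\bra{x}\Pi\ket{x}/2$. Step~1 lets us repeat this with the subcode as long as an encoded qubit remains. After $k$ steps we reach a stabilizer state $\ket{\psi}\in P$ with
\begin{equation}
 |\braket{x}{\psi}|^2=2^{-k}\bra{x}\Pi\ket{x}\leq2^{1-w-k}
\end{equation}
for all $x$, by Lemma~\ref{lem:diag}. Its coherence is at least $w+k-1$. $\square$

\medskip
\textit{Proof of Theorem~\ref{thm:tight}(iii):} We use a classical extremal argument from Banach space theory, usually attributed to V.~D.~Milman. Let $V$ be the subspace. Among the vectors of $V$ whose amplitudes all have modulus at most one, choose $\ket{v}$ of largest norm. Put $T=\{x:|\braket{x}{v}|=1\}$. No nonzero $\ket{u}\in V$ vanishes on $T$. Otherwise both vectors $\ket{v}\pm\epsilon\ket{u}$ would be admissible for small $\epsilon>0$, and one of them would be longer than $\ket{v}$.

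The group generated by the checks permutes the basis states up to phases and fixes every vector of $P$. The amplitudes of such a vector therefore have constant modulus on each orbit, and $T$ is a union of orbits. Vanishing on an orbit is a single linear condition on $V$, so $T$ contains at least $K$ orbits.

For $x\in T$, the code vector $\Pi\ket{x}$ is nonzero because $\bra{v}\Pi\ket{x}=\braket{v}{x}\neq0$. It is supported on the orbit of $x$, because $\Pi$ is the average over the group. By Lemma~\ref{lem:diag}, this orbit has at least $2^{w-1}$ elements. Thus $\braket{v}{v}\geq|T|\geq K2^{w-1}$. After normalization, every probability of $\ket{v}$ is at most $2^{1-w}/K$, and its coherence is at least $w-1+\log K$. $\square$

\section{Proof of the requirement for communication}\label{apx:game}

\textit{Proof of Theorem~\ref{thm:game}:} Write $\rho=\Pi/2^k$ with $k\geq1$, and take $A$ as in Step~2. By Lemma~\ref{lem:diag}, the diagonal entries of $\rho$ are at most $2^{1-w-k}$. Therefore
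\begin{equation}
 M>C(\rho,D)\geq(w+k-1)-k=w-1 ,
\end{equation}
and so $M\geq w$. Measure $X_i$ for every $i\in A$, and repeat one of these measurements $M-w$ more times. The projector $Q$ for any possible outcome fixes the value of $X_A$. Since $X_A$ is logical, it has both eigenvalues $\pm1$ on $P$, and so $Q$ annihilates a nonzero vector of $P$. The state $\rho'\propto Q\Pi Q$ then has rank less than $2^k$, which gives $S(\rho')<k$. $\square$

\end{document}
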